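# A SHORT PROOF OF THE STRONG UNIFORM CONSISTENCY OF THE NADARAYA-WATSON ESTIMATE WITH A MONOTONE RADIAL KERNEL

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Kernel regression, uniform consistency, complete convergence, level sets.
*AMS subject classifications:* Primary 62G08; secondary 60F15.

## ABSTRACT

We give a short, self-contained proof of the theorems of Devroye (1978) on the uniform convergence of the kernel regression estimate over a compact set $A\subset\mathbb R^d$. As in that paper, the kernel is a bounded nonincreasing function of an $\ell_p$ norm ($p$ an integer or $\infty$), positive near the origin and $o(\|x\|^{-d})$ at infinity. Small spheres of radius $r$ centred in $A$ have probability at least $ar^d$, the regression function is bounded and continuous, and the bandwidth $h_n$ tends to $0$. The proof integrates one affine inequality over the level sets of the kernel, and it also weakens the bandwidth conditions. For all these kernels, almost sure uniform convergence follows from $nh_n^d/\log n\to\infty$ if the errors are uniformly generalized Gaussian, and from $n^{1-1/q}h_n^d/\log n\to\infty$ if they have bounded conditional moments of order $q\ge2$.

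## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $E|Y|<\infty$, and let $\mu$ be the law of $X$. The estimate of $m(x)=E\{Y|X=x\}$ due to Nadaraya (1964) and Watson (1964) is

$$m_n(x)=\sum_{i=1}^nY_iK_i(x)/g_n(x),\qquad K_i(x)=K((x-X_i)/h_n),\qquad g_n(x)=\sum_{i=1}^nK_i(x),\tag{1}$$

where $h_n>0$ and $0/0=0$. Put $v_n=nh_n^d$ and

$$\Delta_n=\sup_{x\in A}|m_n(x)-m(x)|.\tag{2}$$

We say that $\Delta_n\to0$ *completely* if $\sum_nP\{\Delta_n>\varepsilon\}<\infty$ for each $\varepsilon>0$. This implies almost sure convergence.

Devroye (1978) studied (2), with a $\mu$-essential supremum, without assuming a density for $X$ or the continuity or integrability of $K$. Under Conditions 1-3 below, and for uniformly generalized Gaussian observations, he obtained complete convergence for kernels with finitely many values when

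$$v_n/\log n\to\infty,\tag{3}$$

and for general kernels when

$$nh_n^{2d}/\log n\to\infty.\tag{4}$$

For uniformly $L_q$ observations, $q\ge2$, and kernels with $k+1$ values, he obtained convergence in probability and complete convergence, respectively, when

$$n^{tk}/v_n^{q-1}\to0\qquad\text{and when}\qquad\sum_nn^{tk}/v_n^{q-1}<\infty.\tag{5}$$

Here $t\ge1$ depends on the norm and the dimension.

His proof counts the weight vectors $(K_1(x),\ldots,K_n(x))$, of which there are at most $(2n)^{tk}$. To each it applies either a weighted Bernstein-type inequality or the Fuk-Nagaev inequality. A general kernel requires a second argument, which approximates $K$ by a step function with about $h_n^{-d}$ levels and bounds the resulting error. This is the source of (4).

We neither count weight vectors nor approximate $K$. With $Z_i=Y_i-m(X_i)$, we show that with high probability all spheres $S$ satisfy

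$$\Big|\sum_{i:X_i\in S}Z_i\Big|\le\varepsilon\big(\#\{i:X_i\in S\}+s\big),\tag{6}$$

where $s$ is a small multiple of $v_n$. For one sphere this is Markov's inequality, and the resulting probability bound does not depend on the number of points in the sphere. Both the sum and the count are linear in the indicator of $S$, so (6) passes without loss to mixtures of such indicators, and a monotone radial kernel is such a mixture. The count then becomes $g_n(x)$, the denominator of (1). One argument thus covers all the kernels and, after a truncation, both kinds of observations.

Among later results, Einmahl and Mason (2005) obtain rates, uniformly in the bandwidth, for compactly supported kernels and a continuous positive design density. They use entropy bounds and Talagrand's inequality. Closer to the present argument are Jiang (2019) and Bettinger, Portier and Saumard (2025), who bound unweighted local averages of sub-Gaussian errors by counting subsets of the sample. Portier (2026) combines level sets with symmetrization to obtain deviation bounds for bounded functions, and applies them to density estimation. These results do not contain Devroye's theorems as stated.

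The individual devices used here are known. Integration over level sets occurs in pointwise kernel regression (Greblicki, Krzyżak and Pawlak, 1984) and in the study of VC-major classes (Baraud, 2016). Inequalities like (6) are the "offset" bounds of learning theory (Liang, Rakhlin and Sridharan, 2015; Zhivotovskiy and Hanneke, 2016). Truncation is standard in this problem (Mack and Silverman, 1982), and our way of avoiding recentring is in the spirit of Catoni (2012). From Devroye we keep the conditioning on the $X_i$, the plan of Lemma 1 and the polynomial description of spheres in Lemma 2. Our contribution is to combine these devices, and every step is proved below.

## 2. MAIN RESULTS

Let $\|\cdot\|$ be the $\ell_p$ norm, where $p$ is a positive integer or $\infty$. A *sphere* is a set $S(x,r)=\{y:\|y-x\|\le r\}$ with $r\ge0$. The following hypotheses, which are Devroye's, are in force throughout.

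CONDITION 1. *$K(x)=L(\|x\|)$, where $L$ is nonnegative, bounded and nonincreasing, $L(u^*)>0$ for some $u^*>0$, and $u^dL(u)\to0$ as $u\to\infty$.*

CONDITION 2. *For some $a,b>0$, we have $\mu(S(x,r))\ge ar^d$ whenever $x\in A$ and $0\le r\le b$.*

CONDITION 3. *The set $A$ is compact, the chosen version of $m$ is bounded and continuous on $\operatorname{supp}(\mu)$, and $h_n\to0$.*

Condition 2 gives $A\subset\operatorname{supp}(\mu)$. Since rescaling $K$ leaves $m_n$ unchanged, we take $K\le1$.

Write $Z=Y-m(X)$. The observations are *uniformly generalized Gaussian* if, for some $\sigma,c\ge0$,

$$E\{e^{\lambda Z}|X\}\le\exp\Big(\frac{\sigma^2\lambda^2}{2(1-|\lambda|c)}\Big)\quad a.s.\quad\text{whenever }|\lambda|c<1.$$

This includes the deterministic case $Z=0$. They are *uniformly $L_q$* if $E\{|Z|^q|X\}\le c$ *a.s.* for some $c<\infty$.

THEOREM 1. *Assume Conditions 1-3. If the observations are uniformly generalized Gaussian and $v_n/\log n\to\infty$, then $\Delta_n\to0$ completely.*

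THEOREM 2. *Assume Conditions 1-3, and let the observations be uniformly $L_q$ for some $q\ge2$.*

*(i) If $v_n/(n^{1/q}\log n)\to\infty$, then $\Delta_n\to0$ a.s.*

*(ii) If $\sum_nn/v_n^{q-1}<\infty$, then $\Delta_n\to0$ completely.*

These statements contain both of Devroye's theorems, together with his note on complete convergence. Indeed, $\Delta_n$ dominates the essential supremum, and (4) implies (3). As $tk\ge1$, the first condition in (5) gives $v_n/n^{1/(q-1)}\to\infty$, and hence the hypothesis of (i). The second gives the hypothesis of (ii).

The proofs use three lemmas. The first disposes of the denominator and the bias.

LEMMA 1. *Assume (3). There are a constant $\gamma>0$ and events $G_n$, with $\sum_nP\{G_n^c\}<\infty$, such that for each $\varepsilon>0$ and all $n\ge n_0(\varepsilon)$ we have on $G_n$*

$$g_n(x)\ge\gamma v_n,\qquad|m_n(x)-m(x)|\le2\varepsilon+\Big|\sum_{i=1}^nZ_iK_i(x)\Big|\Big/g_n(x),\qquad\text{all }x\in A.\tag{7}$$

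The second is a crude count. Its exponent has no effect on the theorems.

LEMMA 2. *There is a constant $\tau=\tau(p,d)$ such that, for any $y_1,\ldots,y_n\in\mathbb R^d$, at most $(2n)^\tau$ sets have the form $\{i:y_i\in S\}$ with $S$ a sphere.*

The third is the main step.

LEMMA 3. *Let the pairs $(X_i,W_i)$, $1\le i\le n$, be independent and identically distributed, and let $\lambda,\varepsilon,s>0$. Suppose that, for both signs,*

$$E\{e^{\pm\lambda W_1}|X_1\}\le e^{\lambda\varepsilon}\quad a.s.\tag{8}$$

*Then, outside an event of probability at most $2(2n)^\tau e^{-\lambda\varepsilon s}$,*

$$\Big|\sum_{i=1}^nW_iK_i(x)\Big|\le\varepsilon\,(g_n(x)+s),\qquad\text{all }x\in\mathbb R^d.\tag{9}$$

*Note.* The proofs enclose each exceptional set in a measurable event. Probabilities involving $\Delta_n$ may therefore be read as outer probabilities.

## 3. PROOFS

*Proof of Lemma 1.* Put $\rho=u^*h_n/3$ and $\alpha=a\rho^d$, so that $n\alpha$ is a fixed positive multiple of $v_n$. Let $n$ be so large that $\rho\le b$ and $n\alpha\ge1$. Take a maximal set of points $x_j\in A$ at mutual distances greater than $2\rho$. The spheres $S(x_j,\rho)$ are disjoint and have mass at least $\alpha$, so there are at most $n$ of them. By maximality, every $S(x,u^*h_n)$ with $x\in A$ contains one of them.

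The number $B_j$ of sample points in $S(x_j,\rho)$ is binomial, and Markov's inequality gives

$$P\{B_j\le n\alpha/2\}\le e^{n\alpha/2}Ee^{-B_j}\le e^{n\alpha/2-n\alpha(1-1/e)}\le e^{-n\alpha/8}.$$

Let $G_n$ be the event that every $B_j$ exceeds $n\alpha/2$ and that $X_1,\ldots,X_n\in\operatorname{supp}(\mu)$. Then $P\{G_n^c\}\le ne^{-n\alpha/8}$, which is summable by (3). On $G_n$ we have $g_n(x)\ge L(u^*)n\alpha/2=\gamma v_n$ for all $x\in A$, where $\gamma=L(u^*)a(u^*/3)^d/2$.

Let $C$ bound $|m|$ on $\operatorname{supp}(\mu)$. By continuity and compactness there is an $r>0$ such that $|m(y)-m(x)|\le\varepsilon$ whenever $x\in A$, $y\in\operatorname{supp}(\mu)$ and $\|y-x\|\le r$. Hence, on $G_n$ and for $x\in A$,

$$\sum_{i=1}^n|m(X_i)-m(x)|K_i(x)\le\varepsilon g_n(x)+2CnL(r/h_n).$$

The last term is $o(v_n)$ by Condition 1, so for large $n$ it is at most $\varepsilon\gamma v_n\le\varepsilon g_n(x)$. Substituting $Y_i=m(X_i)+Z_i$ in (1) gives (7). Q.E.D.

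*Proof of Lemma 2.* Let $\mathcal F$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$ (at most $1$ if $p=\infty$), and let $D=\dim\mathcal F$. The sphere $S(x,r)$ is an intersection of $2^d$ sets $\{f\le0\}$ with $f\in\mathcal F$, repetitions allowed. For finite $p$, use $f(y)=\sum_j\pm(y^j-x^j)^p-r^p$ with all choices of signs, where $y^j$ is the $j$th coordinate of $y$. For $p=\infty$, use the $2d$ functions $\pm(y^j-x^j)-r$.

We may therefore take $\tau=2^dD$ once we know that there are at most $(2n)^D$ sets $I=\{i:f(y_i)\le0\}$, $f\in\mathcal F$. Such a bound is classical (Cover, 1965), and the usual vertex argument of linear programming proves it as follows.

Let $V=\{(f(y_1),\ldots,f(y_n)):f\in\mathcal F\}$. For a set $I$ as above, rescaling $f$ shows that

$$Q=\{w\in V:\ w_i\le0\text{ for }i\in I,\ \ w_i\ge1\text{ for }i\notin I\}$$

is nonempty. Choose $w\in Q$ at which as many of these constraints as possible are equalities. No other vector of $V$ satisfies the same equalities. Otherwise the line through the two vectors would leave $Q$, which contains no line, at a point with one more equality. Since $\dim V\le D$, the vector $w$ is determined in $V$ by $D$ equations, possibly repeated, chosen from the $2n$ equations $w_i=0$, $w_i=1$. There are $(2n)^D$ such choices, and $w$ determines $I=\{i:w_i\le0\}$. Q.E.D.

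*Proof of Lemma 3.* Condition on $X_1,\ldots,X_n$. The $W_i$ remain independent, so for a fixed set of indices $I$ and either sign, (8) and Markov's inequality give

$$P\Big\{\pm\sum_{i\in I}W_i>\varepsilon(|I|+s)\ \Big|\ X_1,\ldots,X_n\Big\}\le e^{-\lambda\varepsilon(|I|+s)}e^{\lambda\varepsilon|I|}=e^{-\lambda\varepsilon s}.$$

By Lemma 2, outside an event of probability at most $2(2n)^\tau e^{-\lambda\varepsilon s}$ we have

$$\Big|\sum_{i\in I}W_i\Big|\le\varepsilon(|I|+s)\tag{10}$$

for all sets $I=\{i:X_i\in S\}$ with $S$ a sphere. This event is measurable, because spheres with rational centre and radius already produce all these sets.

Now fix any $x$, and let $I_u=\{i:K_i(x)>u\}$ for $0<u<1$. Since $L$ is nonincreasing, $I_u$ is either empty or cut out by the sphere with centre $x$ and radius $\max_{i\in I_u}\|X_i-x\|$. In both cases it satisfies (10). Each index $i$ belongs to $I_u$ for $u$ in an interval of length $K_i(x)$, and so

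$$\Big|\sum_{i=1}^nW_iK_i(x)\Big|=\Big|\int_0^1\sum_{i\in I_u}W_i\,du\Big|\le\varepsilon\int_0^1(|I_u|+s)\,du=\varepsilon(g_n(x)+s).\qquad\text{Q.E.D.}$$

*Proof of Theorem 1.* Given $\varepsilon>0$, fix $\lambda>0$ so small that $\lambda c<1$ and $\sigma^2\lambda\le2\varepsilon(1-\lambda c)$. Then $W_i=Z_i$ satisfies (8). With $s=\gamma v_n$, the inequalities (7) and (9) together give $\Delta_n\le4\varepsilon$. For large $n$, therefore,

$$P\{\Delta_n>4\varepsilon\}\le P\{G_n^c\}+2(2n)^\tau e^{-\lambda\varepsilon\gamma v_n},$$

which is summable by (3). Q.E.D.

*Proof of Theorem 2.* Put $M_n=n^{1/q}$ in case (i) and $M_n=v_n^{1-1/q}$ in case (ii). In both cases

$$M_n\to\infty,\qquad v_n/(M_n\log n)\to\infty.\tag{11}$$

In case (ii) this holds because $v_n\ge n^{1/(q-1)}$ for large $n$. In particular, (3) is satisfied.

Fix $\varepsilon>0$, and let $\lambda=1/M_n$ and $W_i=Z_i\mathbf 1_{\{|Z_i|\le M_n\}}$. Every real $z$ satisfies

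$$\exp(z\mathbf 1_{\{|z|\le1\}})\le1+z+z^2,$$

by the exponential series if $|z|\le1$, and because $z+z^2\ge0$ otherwise. Take $z=\pm\lambda Z_1$. Since $E\{Z|X\}=0$ and $E\{Z^2|X\}\le c^{2/q}$, we obtain

$$E\{e^{\pm\lambda W_1}|X_1\}\le1+\lambda^2c^{2/q}\le e^{\lambda\varepsilon}$$

for large $n$, which is (8). On the event $H_n=\{\max_{i\le n}|Z_i|\le M_n\}$ we have $W_i=Z_i$ for all $i\le n$. Thus (7) and (9), again with $s=\gamma v_n$, give for large $n$

$$P\{\Delta_n>4\varepsilon,\ H_n\}\le P\{G_n^c\}+2(2n)^\tau e^{-\varepsilon\gamma v_n/M_n},\tag{12}$$

which is summable by (11).

In case (i), $\sum_iP\{|Z_i|^q>i\}\le E|Z|^q<\infty$. Almost surely, then, $|Z_i|\le i^{1/q}$ for all but finitely many $i$, and so $H_n$ occurs for all large $n$. The Borel-Cantelli lemma applied to (12) proves (i).

In case (ii), $P\{H_n^c\}\le cn/M_n^q=cn/v_n^{q-1}$ is summable. Adding this to (12) proves (ii). Q.E.D.

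## RÉSUMÉ

Nous donnons une démonstration courte et autonome des théorèmes de Devroye (1978) sur la convergence uniforme de l'estimateur de Nadaraya-Watson sur un compact. Elle consiste à intégrer une inégalité affine sur les ensembles de niveau du noyau. Sous ses hypothèses sur le noyau radial, la loi de $X$ et la fonction de régression, et pour $h_n\to0$, la convergence uniforme presque sûre découle de $nh_n^d/\log n\to\infty$ si les erreurs sont uniformément gaussiennes généralisées, et de $n^{1-1/q}h_n^d/\log n\to\infty$ si leurs moments conditionnels d'ordre $q\ge2$ sont bornés.
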